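\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Excess Risk of Offset Transfer Learning\\
in Functional Linear Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the excess risk bound of Lin and Reimherr for TL-FLR, a two-step \textit{transfer learning} estimator for \textit{functional linear regression} (FLR) in a reproducing kernel Hilbert space (RKHS). The proof applies one elementary inequality to the normal equation of each step, and its probabilistic input is one variance computation. It needs no intermediate estimators, expansions of inverse operators or exponential inequalities, and it treats both of the original covariance conditions at once. The matching lower bound follows from a comparison of volumes. The original proof uses two hypotheses that its statement omits: a fourth moment condition, and a bound on the pooled offset that is automatic under the first covariance condition. We state both, and show that the conclusion is false if either is dropped.
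\end{abstract}

\section{Introduction}\label{sec: intro}
Functional linear regression predicts a scalar $Y$ from a random curve $X$ on a compact set $\mcT\subset\mathbb{R}$ through the model
\begin{equation*}
    Y=\ip{X}{\beta}_{L^2}+\epsilon .
\end{equation*}
When the task of interest (the target) has few observations, one may borrow data from related tasks (the sources). The TL-FLR algorithm of \citet{lin2024hypothesis} fits a ridge estimator to the pooled sources and corrects it by a second ridge fit on the target. Their main theorem bounds its excess risk by
\begin{equation*}
    n_{\mcS}^{-\frac{2r}{2r+1}}+n_0^{-\frac{2r}{2r+1}}\,\frac{h^2}{R^2},
\end{equation*}
where $n_{\mcS}$ and $n_0$ are the source and target sample sizes, $2r$ is an eigenvalue decay rate, $R$ bounds the pooled source slope, and $h$ bounds the distance from each source slope to the target slope.

Their proof compares each fit with a regularized population solution and with a linearized estimator. It controls the resulting pieces by five lemmas on eigenfunction expansions, and these have to be revisited when the covariance operators do not commute. This paper shows that the decompositions can be dispensed with. Our contributions are the following.
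\begin{enumerate}
    \item We prove the upper bound (Theorem~\ref{thm: upper}) directly from the two normal equations. A deterministic inequality with a three-line proof (Lemma~\ref{lem: ridge}) bounds the solution of such an equation by its right-hand side. A variance computation (Lemma~\ref{lem: variance}) bounds the right-hand side. The argument holds for all sample sizes and displays the dependence on $h$, $R$ and the noise level.

    \item We prove the matching lower bound (Theorem~\ref{thm: lower}) without Fano's lemma or a packing construction.

    \item We show that two hypotheses used tacitly in the original proof cannot be removed (Proposition~\ref{prop: examples}). These examples play no part in the proofs of the theorems.
\end{enumerate}

\paragraph{Literature review.}
The single-task rate is due to \citet{cai2012minimax}, whose operator technique \citet{lin2024hypothesis} adapt. \citet{tong2018analysis} analyze the single-task estimator by the integral operator method of learning theory, which measures complexity by the effective dimension \citep{caponnetto2007optimal}. For one task, Lemma~\ref{lem: variance} is the standard moment estimate of these works. Lemma~\ref{lem: ridge} is a scalar substitute for the second order decomposition of inverse operators of \citet{lin2017distributed}; see also \citet{guo2017learning}. We take from that line of work the idea of normalizing the covariance error on one side only. \citet{mourtada2022elementary} give another short analysis of ridge regression. It requires bounded covariates and an i.i.d.\ well-specified sample, so it applies neither to Gaussian curves nor to pooled sources. The use of volume ratios in place of packings in lower bounds follows \citet{duchi2013distance}.

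Among later works on transfer, \citet{wang2023transfer} study a two-step procedure for kernel ridge regression, and \citet{yang2026transfer} study control variates for FLR. \citet{wu2026transfer} analyze a reweighted FLR estimator, again through an intermediate estimator. They also observe that the proof of Lin and Reimherr carries a noise term of order $\sigma^2n_0^{-2r/(2r+1)}$, which appears in \eqref{eqn: refined} below. We know of no earlier proof of the TL-FLR bound other than the original one. Results of \citet{lin2024hypothesis} are numbered as in the arXiv version.

\paragraph{Notation.}
Let $K$ be a continuous positive semidefinite kernel on $\mcT$, with RKHS $\mcH_K$ and integral operator $L_K$. Norms and inner products without a subscript are those of $\mcH_K$, and $(f\otimes g)u=\ip{g}{u}f$. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We write $U=O_{\mbP}(b)$ if for each $\eta>0$ there is a constant $M$ with $\mbP(U>Mb)\le\eta$. Constants may depend on the covariance operators, the number of sources, the tuning constants, and the numbers $\kappa,\omega,L$ defined below. They never depend on the sample sizes or the slopes. They depend on $\sigma$, $h$ or $R$ only where that quantity is declared fixed.

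\section{Preliminaries and Backgrounds}\label{sec: preliminaries}
\paragraph{Problem Set-up.}
The target has index $0$, and $\mcS$ is a finite nonempty set of sources. We observe
\begin{equation*}
    Y_i^{(t)}=\ip{X_i^{(t)}}{\beta^{(t)}}_{L^2}+\epsilon_i^{(t)},
    \qquad 1\le i\le n_t,\quad t\in\{0\}\cup\mcS,
\end{equation*}
with $\beta^{(t)}\in\mcH_K$. The predictors are independent, identically distributed within each task, and centered, with $\E\|X^{(t)}\|_{L^2}^2<\infty$. The errors are i.i.d.\ and independent of the predictors, with mean zero and variance $\sigma^2>0$. Put $n_{\mcS}=\sum_{t\in\mcS}n_t$.

The feature $Z=L_KX\in\mcH_K$ satisfies $\ip{Z}{f}=\ip{X}{f}_{L^2}$ for $f\in\mcH_K$. Its covariance $\Sigma_t=\E[Z^{(t)}\otimes Z^{(t)}]$ is the operator $L_{\Gamma^{(t)}}$ of Lin and Reimherr, carried over to $\mcH_K$ (Appendix~\ref{apd: background}). The excess prediction risk on the target is
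\begin{equation*}
    \mcE(\beta)=\|\beta-\beta^{(0)}\|_0^2,
    \qquad\text{where}\qquad
    \|f\|_0^2=\E\ip{X^{(0)}}{f}_{L^2}^2=\ip{\Sigma_0f}{f}.
\end{equation*}

\paragraph{Learning Framework.}
TL-FLR returns $\hat\beta=\hat\beta_{\mcS}+\hat\delta$, where the transfer step and the calibration step compute
\begin{align*}
    \hat\beta_{\mcS}&=\underset{\beta\in\mcH_K}{\operatorname{argmin}}\
    \sum_{t\in\mcS}\frac{\alpha_t}{n_t}\sum_{i=1}^{n_t}
    \big(Y_i^{(t)}-\ip{Z_i^{(t)}}{\beta}\big)^2+\lambda_1\|\beta\|^2,\\
    \hat\delta&=\underset{\delta\in\mcH_K}{\operatorname{argmin}}\
    \frac1{n_0}\sum_{i=1}^{n_0}
    \big(Y_i^{(0)}-\ip{Z_i^{(0)}}{\hat\beta_{\mcS}+\delta}\big)^2+\lambda_2\|\delta\|^2 .
\end{align*}
The original proof concerns the weights $\alpha_t=n_t/n_{\mcS}$. We allow any positive weights with sum one and $\alpha_t\le\omega n_t/n_{\mcS}$ for a constant $\omega$. This also covers the equal weights in the displayed form of their Algorithm~1 when the source sample sizes are comparable.

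\paragraph{Similarity Measure.}
The population version of $\hat\beta_{\mcS}$ is a solution $\beta_{\mcS}\in\mcH_K$ of
\begin{equation}\label{eqn: population}
    \sum_{t\in\mcS}\alpha_t\Sigma_t(\beta^{(t)}-\beta_{\mcS})=0 .
\end{equation}
Write $\delta^{(t)}=\beta^{(0)}-\beta^{(t)}$ for the contrasts and $\delta_{\mcS}=\beta^{(0)}-\beta_{\mcS}$ for the pooled offset. The parameter space $\Theta(h,R)$ consists of the families of slopes for which $\|\delta^{(t)}\|\le h$ for all $t\in\mcS$ and \eqref{eqn: population} has a solution with $\|\beta_{\mcS}\|\le R$. For $L\ge1$, let $\Theta_L(h,R)$ be the subset on which this solution can be chosen to satisfy also
\begin{equation}\label{eqn: offset}
    \|\delta_{\mcS}\|\le Lh .
\end{equation}

\section{Theoretical Analysis}\label{sec: theory}
The first two assumptions are those of \citet{lin2024hypothesis}. As in their proof, the eigenfunctions are taken to be complete, and the commuting operators to have the same eigenfunctions.

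\begin{assumption}[Eigenvalue Decay]\label{assump: decay}
There is an orthonormal basis $\{\phi_j\}_{j\ge1}$ of $\mcH_K$ with $\Sigma_0\phi_j=s_j\phi_j$, where $s_1\ge s_2\ge\cdots$ and $s_j\asymp j^{-2r}$.
\end{assumption}
Since $\tr\Sigma_0<\infty$, we have $r>1/2$. From now on $\gamma=2r/(2r+1)$.

\begin{assumption}\label{assump: covariance}
One of the following conditions holds for all $t\in\mcS$.
\begin{enumerate}
    \item $\Sigma_t\phi_j=a_j^{(t)}\phi_j$ with $a_j^{(t)}\asymp s_j$.
    \item $\Sigma_t=\Sigma_0^{1/2}(I-T_t)\Sigma_0^{1/2}$ for a Hilbert--Schmidt operator $T_t$.
\end{enumerate}
\end{assumption}
Either condition gives constants $0\le c\le1\le C$ such that
\begin{equation}\label{eqn: order}
    c\,\Sigma_0\preceq\Sigma_t\preceq C\,\Sigma_0,\qquad t\in\mcS .
\end{equation}
Under Condition~1 we can take $c>0$. The same is true under Condition~2 if each $I-T_t$ is injective, since an injective compact perturbation of the identity is invertible. This is the situation of equivalent Gaussian measures that Lin and Reimherr associate with Condition~2. We allow $c=0$ as well.

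\begin{assumption}[Fourth Moments]\label{assump: moment}
There is $\kappa<\infty$ such that $\E\ip{Z^{(t)}}{f}^4\le\kappa\,\ip{\Sigma_tf}{f}^2$ for all $f\in\mcH_K$ and $t\in\{0\}\cup\mcS$.
\end{assumption}
This is the moment condition of \citet{cai2012minimax}. It holds with $\kappa=3$ for Gaussian predictors.

Lin and Reimherr do not list Assumption~\ref{assump: moment} or \eqref{eqn: offset} in their theorem, but their proof relies on both. A fourth moment bound gives the variance estimate in their Lemma~2, and \eqref{eqn: offset} gives the bias estimate in their calibration step. Condition \eqref{eqn: offset} is often no restriction. By Lemma~\ref{lem: offset}, there is a constant $L$ with
\begin{equation*}
    \Theta_L(h,R)=\Theta(h,R)
\end{equation*}
under Condition~1, and also whenever the sources share one injective covariance. In all other cases we still have $\|\delta_{\mcS}\|\le\|\beta^{(0)}\|+R$. So for fixed $h,R>0$, every part of $\Theta(h,R)$ on which $\beta^{(0)}$ is bounded, and in particular every single point, lies in some $\Theta_L(h,R)$.

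\subsection{Minimax Excess Risk of TL-FLR}
\begin{theorem}[Upper Bound]\label{thm: upper}
Let Assumptions~\ref{assump: decay}--\ref{assump: moment} hold, let $\lambda_1\asymp n_{\mcS}^{-\gamma}$ and $\lambda_2\asymp n_0^{-\gamma}$, and put $\xi(h,R)=h^2/R^2$.
\begin{enumerate}
    \item Fix $\sigma$ and $R>0$. If either $n_0/n_{\mcS}$ or $h$ is bounded away from zero, then
    \begin{equation}\label{eqn: main}
        \sup_{\Theta_L(h,R)}\mcE(\hat\beta)
        =O_{\mbP}\big(n_{\mcS}^{-\gamma}+n_0^{-\gamma}\,\xi(h,R)\big).
    \end{equation}
    \item Suppose $c>0$. Then for all $n_0,n_{\mcS},\sigma,h,R$ and all slopes in $\Theta_L(h,R)$,
    \begin{equation}\label{eqn: refined}
        \mcE(\hat\beta)=O_{\mbP}\big(R^2(n_0+n_{\mcS})^{-\gamma}+(\sigma^2+h^2)\,n_0^{-\gamma}\big).
    \end{equation}
\end{enumerate}
\end{theorem}
Part~1 is Theorem~1 of \citet{lin2024hypothesis}, with the supremum inside the probability. The first alternative is their hypothesis $n_0/n_{\mcS}\nrightarrow0$. The second is the condition $\sigma\lesssim h$ imposed in their proof, and it covers the regime $n_0\ll n_{\mcS}$. In particular, a fixed $h>0$ needs no relation between the sample sizes. Part~2 shows the role of the signal ratio: for $\sigma\lesssim h$ it gives the order $R^2\{n_{\mcS}^{-\gamma}+n_0^{-\gamma}\xi(h,R)\}$ with a constant free of $h$ and $R$.

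\begin{theorem}[Lower Bound]\label{thm: lower}
Let Assumptions~\ref{assump: decay} and~\ref{assump: covariance} hold, and let the errors be Gaussian. Fix $\sigma,R,\bar h>0$. For each $\eta>0$ there is $a>0$ such that, for all sample sizes, all $h\in[0,\bar h]$ and every estimator $\tilde\beta$,
\begin{equation*}
    \sup_{\Theta_1(h,R)}\mbP\Big\{\mcE(\tilde\beta)\ge
    a\big((n_0+n_{\mcS})^{-\gamma}+n_0^{-\gamma}\,\xi(h,R)\big)\Big\}\ge1-\eta .
\end{equation*}
\end{theorem}
Since $\Theta_1\subset\Theta_L\subset\Theta$, the bound holds on all of these spaces. It is Theorem~2 of \citet{lin2024hypothesis} in the form proved in their appendix, which also uses Gaussian errors. When $n_0\lesssim n_{\mcS}$, the first term has order $n_{\mcS}^{-\gamma}$.

\subsection{Necessity of the Tacit Hypotheses}
\begin{proposition}\label{prop: examples}
Fix $\sigma,h,R>0$, give every task $n$ observations, and tune as in Theorem~\ref{thm: upper}. In each of the following settings there are predictor laws satisfying Assumption~\ref{assump: decay}, and slopes depending on $n$, such that $\mcE(\hat\beta)\gtrsim(\log n)^{-6}$ with probability tending to one.
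\begin{enumerate}
    \item All predictors have the same law and the slopes lie in $\Theta_1(h,R)$, but Assumption~\ref{assump: moment} is not imposed.
    \item The predictors are Gaussian and satisfy Condition~2 with $c>0$, but the slopes are only required to lie in $\Theta(h,R)$.
\end{enumerate}
\end{proposition}
Thus the original statement is false if it is read without Assumption~\ref{assump: moment}, or, under Condition~2, without any control of $\delta_{\mcS}$.

\section{Discussion and Future Work}
The proof is short for two reasons. First, Lemma~\ref{lem: ridge} does not need the normalized covariance error to be small. Boundedness in probability is enough, and a second moment provides it. Second, the lemma controls the error of the transfer step in the prediction norm and the RKHS norm together. The RKHS bound yields \eqref{eqn: main} with no lower bound on the source covariances, and the prediction bound yields \eqref{eqn: refined}.

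\paragraph{Other Procedures.}
We have not treated the aggregated estimator or the generalized linear models of \citet{lin2024hypothesis}. For the latter the estimating equation is nonlinear, and it would be interesting to know whether an equally short argument exists.

\begin{thebibliography}{99}
\bibitem[Cai and Yuan(2012)]{cai2012minimax}
T.~T. Cai and M.~Yuan. Minimax and adaptive prediction for functional linear regression. \emph{Journal of the American Statistical Association}, 107:1201--1216, 2012.

\bibitem[Caponnetto and De~Vito(2007)]{caponnetto2007optimal}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7:331--368, 2007.

\bibitem[Duchi and Wainwright(2013)]{duchi2013distance}
J.~C. Duchi and M.~J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

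\bibitem[Guo et~al.(2017)]{guo2017learning}
Z.-C. Guo, S.-B. Lin, and D.-X. Zhou. Learning theory of distributed spectral algorithms. \emph{Inverse Problems}, 33, 2017.

\bibitem[Lin and Reimherr(2024)]{lin2024hypothesis}
H.~Lin and M.~Reimherr. On hypothesis transfer learning of functional linear models. In \emph{International Conference on Machine Learning}, 2024. arXiv:2206.04277.

\bibitem[Lin et~al.(2017)]{lin2017distributed}
S.-B. Lin, X.~Guo, and D.-X. Zhou. Distributed learning with regularized least squares. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1608.03339.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022elementary}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem[Tong and Ng(2018)]{tong2018analysis}
H.~Tong and M.~Ng. Analysis of regularized least squares for functional linear regression model. \emph{Journal of Complexity}, 49:85--94, 2018.

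\bibitem[Wang et~al.(2023)]{wang2023transfer}
C.~Wang, C.~Wang, X.~He, and X.~Feng. Transfer learning for kernel-based regression. arXiv:2310.13966, 2023.

\bibitem[Wu et~al.(2026)]{wu2026transfer}
J.~Wu, S.~Luo, and J.-T. Zhang. Transfer learning for robust functional linear regression. arXiv:2612.09977, 2026.

\bibitem[Yang and Zhou(2026)]{yang2026transfer}
Y.~Yang and Z.~Zhou. Transfer learning for functional linear regression via control variates. arXiv:2601.17217, 2026.
\end{thebibliography}

\appendix

\section{Background of RKHS and Integral Operators}\label{apd: background}
The operator $L_K:L^2\to\mcH_K$ is the adjoint of the inclusion $\mcH_K\subset L^2$. This gives $\ip{Z}{f}=\ip{X}{f}_{L^2}$ and $\tr\Sigma_t=\E\|Z^{(t)}\|^2<\infty$. Lin and Reimherr work with $L_{\Gamma^{(t)}}=L_K^{1/2}L_{C^{(t)}}L_K^{1/2}$ on $L^2$, where $C^{(t)}$ is the covariance function of $X^{(t)}$. This operator vanishes on $\ker L_K$. The map $U=L_K^{1/2}$ is an isometry from $(\ker L_K)^\perp$ onto $\mcH_K$, and
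\begin{equation*}
    \ip{\Sigma_tUf}{Uf}=\E\ip{X^{(t)}}{L_K^{1/2}f}_{L^2}^2=\ip{L_{\Gamma^{(t)}}f}{f}_{L^2}.
\end{equation*}
So one isometry carries every $L_{\Gamma^{(t)}}$ to $\Sigma_t$.

\section{Proofs for Section~\ref{sec: theory}}
For each task $t$, set
\begin{equation*}
    \hat\Sigma_t=\frac1{n_t}\sum_{i=1}^{n_t}Z_i^{(t)}\otimes Z_i^{(t)},\qquad
    \Delta_t=\hat\Sigma_t-\Sigma_t,\qquad
    g_t=\frac1{n_t}\sum_{i=1}^{n_t}\epsilon_i^{(t)}Z_i^{(t)} .
\end{equation*}
Let $\Sigma_{\mcS}$, $\hat\Sigma_{\mcS}$ and $g_{\mcS}$ be the corresponding averages over $t\in\mcS$ with weights $\alpha_t$. Put $A_{\mcS}=\Sigma_{\mcS}+\lambda_1I$ and $A_0=\Sigma_0+\lambda_2I$. The lemmas are proved in Appendix~\ref{apd: lemmas}.

\subsection{Proof of Upper Bound for TL-FLR (Theorem~\ref{thm: upper})}
\begin{proof}
The random variable
\begin{equation*}
    Q=\max\bigg\{1,\
    \frac{\|A_{\mcS}^{-1/2}g_{\mcS}\|}{\sigma\sqrt{\lambda_1}},\
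    \sum_{t\in\mcS}\frac{\alpha_t\|A_{\mcS}^{-1/2}\Delta_t\|_{\op}}{\sqrt{\lambda_1}},\
    \frac{\|A_0^{-1/2}g_0\|}{\sigma\sqrt{\lambda_2}},\
    \frac{\|A_0^{-1/2}\Delta_0\|_{\op}}{\sqrt{\lambda_2}}\bigg\}
\end{equation*}
does not involve the slopes, and $Q=O_{\mbP}(1)$ by Lemma~\ref{lem: variance} and Markov's inequality. In each use of Lemma~\ref{lem: ridge} below we have $D\le Q$, hence $2+D^2\le3Q^2$. We also use $\|A_{\mcS}^{-1/2}\|_{\op}\le\lambda_1^{-1/2}$ and $\|A_0^{-1/2}\|_{\op}\le\lambda_2^{-1/2}$. Let
\begin{equation*}
    v=\hat\beta_{\mcS}-\beta_{\mcS},\qquad w=\hat\beta-\beta^{(0)},\qquad B=\sigma+(1+L)h+R .
\end{equation*}

\paragraph{Transfer Step.}
The normal equation is $(\hat\Sigma_{\mcS}+\lambda_1I)\hat\beta_{\mcS}=g_{\mcS}+\sum_{t\in\mcS}\alpha_t\hat\Sigma_t\beta^{(t)}$. Subtracting $(\hat\Sigma_{\mcS}+\lambda_1I)\beta_{\mcS}$ and using \eqref{eqn: population}, we get
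\begin{equation*}
    (\hat\Sigma_{\mcS}+\lambda_1I)v
    =g_{\mcS}+\sum_{t\in\mcS}\alpha_t\Delta_t(\beta^{(t)}-\beta_{\mcS})-\lambda_1\beta_{\mcS}.
\end{equation*}
Here $\|\beta^{(t)}-\beta_{\mcS}\|=\|\delta_{\mcS}-\delta^{(t)}\|\le(1+L)h$ and $\|\beta_{\mcS}\|\le R$. Lemma~\ref{lem: ridge} therefore gives $\|A_{\mcS}^{1/2}v\|\le3Q^3B\sqrt{\lambda_1}$. Since $A_{\mcS}\succeq c\,\Sigma_0+\lambda_1I$,
\begin{equation}\label{eqn: transfer}
    \|v\|\le3Q^3B\qquad\text{and}\qquad\sqrt c\,\|v\|_0\le3Q^3B\sqrt{\lambda_1}.
\end{equation}

\paragraph{Calibration Step.}
The normal equation is $\hat\Sigma_0w+\lambda_2\hat\delta=g_0$, and $\hat\delta=w-v+\delta_{\mcS}$. Thus
\begin{equation}\label{eqn: calibration}
    (\hat\Sigma_0+\lambda_2I)w=g_0+\lambda_2(v-\delta_{\mcS}).
\end{equation}
By Lemma~\ref{lem: ridge} and the first bound in \eqref{eqn: transfer}, simultaneously for all slopes in $\Theta_L(h,R)$,
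\begin{equation*}
    \|w\|_0\le\|A_0^{1/2}w\|\le3Q^2\sqrt{\lambda_2}\,\big(Q\sigma+\|v\|+Lh\big)\le12\,Q^5B\sqrt{\lambda_2}.
\end{equation*}
It follows that
\begin{equation}\label{eqn: crude}
    \sup_{\Theta_L(h,R)}\mcE(\hat\beta)=O_{\mbP}\big((\sigma^2+R^2)\,n_0^{-\gamma}+h^2n_0^{-\gamma}\big).
\end{equation}
For fixed $\sigma$ and $R$, the second term has order $n_0^{-\gamma}\xi(h,R)$. The first is $\lesssim n_{\mcS}^{-\gamma}$ if $n_0/n_{\mcS}$ is bounded away from zero, and $\lesssim n_0^{-\gamma}\xi(h,R)$ if $h$ is. This proves Part~1.

Part~2 follows from \eqref{eqn: crude} when $n_{\mcS}\le n_0$, so let $n_{\mcS}>n_0$. Rewrite \eqref{eqn: calibration} as
\begin{equation*}
    (\hat\Sigma_0+\lambda_2I)(w-v)=g_0-\lambda_2\delta_{\mcS}-\Sigma_0v-\Delta_0v .
\end{equation*}
Since $\|A_0^{-1/2}\Sigma_0v\|\le\|v\|_0$, Lemma~\ref{lem: ridge} gives
\begin{equation*}
    \|w-v\|_0\le3Q^2\Big(\sqrt{\lambda_2}\,(Q\sigma+Lh)+\|v\|_0+\|A_0^{-1/2}\Delta_0v\|\Big).
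\end{equation*}
The vector $v$ is independent of the target sample. By Lemma~\ref{lem: variance}, applied conditionally on $v$, the last norm is $O_{\mbP}(\sqrt{\lambda_2}\,\|v\|_0)$, and $\lambda_2\lesssim1$. The second bound in \eqref{eqn: transfer} now yields
\begin{equation*}
    \|w\|_0^2=O_{\mbP}\big(\lambda_1B^2+\lambda_2(\sigma^2+h^2)\big).
\end{equation*}
This is \eqref{eqn: refined}, because $\lambda_1\asymp(n_0+n_{\mcS})^{-\gamma}\lesssim\lambda_2$.
\end{proof}

\subsection{Proof of Lower Bound for TL-FLR (Theorem~\ref{thm: lower})}
\begin{proof}
We use two submodels of $\Theta_1(h,R)$, each indexed by $\theta\in\mcH_K$ with $\|\theta\|\le b$.
\begin{enumerate}
    \item All slopes equal $\theta$. Set $b=R$ and $n=n_0+n_{\mcS}$.
    \item The target slope is $\theta$ and the source slopes are zero. Set $b=h$ and $n=n_0$. This case is needed only if $h>0$.
\end{enumerate}
In both, $n$ observations have the form $Y_i=\mu_i+\epsilon_i$ with $\mu_i=\ip{Z_i}{\theta}$, and the others do not depend on $\theta$.

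For $J\ge1$, let $m=\lceil Jn^{1/(2r+1)}\rceil$ and $\rho^2=b^2s_m$. Draw $\theta$ uniformly from the ball $\{\|\theta\|_0\le\rho\}$ in the span of $\phi_1,\dots,\phi_m$. Then $\|\theta\|\le b$. Let $P$ be the joint law of $\theta$ and the data. Let $P_0$ be their joint law when the data are instead generated with zero slopes, independently of $\theta$. Consider the event $F=\{\mcE(\tilde\beta)<\rho^2/64\}=\{\|\tilde\beta-\theta\|_0<\rho/8\}$. Given the data, the values of $\theta$ for which $F$ holds lie within $\|\cdot\|_0$-distance $\rho/4$ of any one of them. Comparing volumes gives $P_0(F)\le4^{-m}$.

Under $P$, the log-likelihood ratio is $\Lambda=\log(dP/dP_0)=\sigma^{-2}\sum_i(\mu_i\epsilon_i+\mu_i^2/2)$. With $V=\sigma^{-2}\sum_i\E\mu_i^2$, we have $\E|\Lambda|\le\sqrt V+V/2\le1+V$. By \eqref{eqn: order}, $V\le Cn\rho^2/\sigma^2$, so $V/m\lesssim(b/\sigma)^2J^{-2r-1}$. Hence
\begin{equation*}
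    P(F)\le e^mP_0(F)+P(\Lambda>m)\le(e/4)^m+\frac{1+V}{m}\le\eta
\end{equation*}
for a large $J$ that depends neither on the sample sizes nor on $b\le\max(R,\bar h)$. So for some $\theta$, with probability at least $1-\eta$,
\begin{equation*}
    \mcE(\tilde\beta)\ge\rho^2/64\gtrsim J^{-2r}b^2n^{-\gamma}.
\end{equation*}
The larger of the two values of $b^2n^{-\gamma}$ is at least $\frac12R^2\{(n_0+n_{\mcS})^{-\gamma}+n_0^{-\gamma}\xi(h,R)\}$.
\end{proof}

\subsection{Lemmas}\label{apd: lemmas}
\begin{lemma}\label{lem: ridge}
Let $\Sigma$ and $\hat\Sigma$ be bounded positive semidefinite operators, let $\lambda>0$, and put $A=\Sigma+\lambda I$ and $D=\lambda^{-1/2}\|A^{-1/2}(\hat\Sigma-\Sigma)\|_{\op}$. If $(\hat\Sigma+\lambda I)f=u$, then
\begin{equation*}
    \|A^{1/2}f\|\le(2+D^2)\,\|A^{-1/2}u\| .
\end{equation*}
\end{lemma}
\begin{proof}
Let $x=\|A^{1/2}f\|$ and $y=\|A^{-1/2}u\|$. Since $\hat\Sigma\succeq0$, we have $\lambda\|f\|^2\le\ip{u}{f}\le xy$. Applying $A^{-1/2}$ to $Af=u-(\hat\Sigma-\Sigma)f$ gives
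\begin{equation*}
    x\le y+D\sqrt\lambda\,\|f\|\le y+D\sqrt{xy}\le y+\tfrac12x+\tfrac12D^2y . \qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem: variance}
Under the assumptions of Theorem~\ref{thm: upper}, for each $t\in\mcS$ and each nonrandom $f\in\mcH_K$,
\begin{equation*}
    \E\|A_{\mcS}^{-1/2}g_{\mcS}\|^2\lesssim\sigma^2\lambda_1,\qquad
    \alpha_t^2\E\|A_{\mcS}^{-1/2}\Delta_tf\|^2\lesssim\lambda_1\ip{\Sigma_tf}{f},\qquad
    \alpha_t^2\E\|A_{\mcS}^{-1/2}\Delta_t\|_{\op}^2\lesssim\lambda_1 .
\end{equation*}
The same bounds hold for the target, with $(\mcS,\alpha_t,\lambda_1)$ replaced by $(\{0\},1,\lambda_2)$.
\end{lemma}
\begin{proof}
The proof is the same in both cases. Let $m=\lceil n_{\mcS}^{1/(2r+1)}\rceil$, so that $\lambda_1\asymp m^{-2r}\asymp m/n_{\mcS}$. The operator $A_{\mcS}^{-1}\Sigma_{\mcS}$ is bounded above both by $I$ and by $\Sigma_{\mcS}/\lambda_1\preceq C\Sigma_0/\lambda_1$. Taking its trace in the basis $\{\phi_j\}$ gives
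\begin{equation*}
    \tr(A_{\mcS}^{-1}\Sigma_{\mcS})\le m+\frac C{\lambda_1}\sum_{j>m}s_j\lesssim m .
\end{equation*}
Put $W_t=A_{\mcS}^{-1/2}Z^{(t)}$ and $d_t=\E\|W_t\|^2=\tr(A_{\mcS}^{-1}\Sigma_t)$. Since $\alpha_t/n_t\le\omega/n_{\mcS}$,
\begin{equation}\label{eqn: dimension}
    \sum_{t\in\mcS}\frac{\alpha_t^2d_t}{n_t}\le\frac{\omega}{n_{\mcS}}\tr(A_{\mcS}^{-1}\Sigma_{\mcS})\lesssim\lambda_1 .
\end{equation}
Variances of independent vectors add, so $\E\|A_{\mcS}^{-1/2}g_{\mcS}\|^2$ is $\sigma^2$ times the left side of \eqref{eqn: dimension}. This is the first bound. Likewise, $A_{\mcS}^{-1/2}\Delta_tf$ is the centered average of $n_t$ independent copies of $\ip{Z^{(t)}}{f}W_t$. Each $\ip{W_t}{\phi_j}$ is a linear functional of $Z^{(t)}$, so the Cauchy--Schwarz inequality and Assumption~\ref{assump: moment} give
\begin{equation*}
    \E\|A_{\mcS}^{-1/2}\Delta_tf\|^2
    \le\frac1{n_t}\sum_j\E\big[\ip{Z^{(t)}}{f}^2\ip{W_t}{\phi_j}^2\big]
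    \le\frac{\kappa\,d_t}{n_t}\ip{\Sigma_tf}{f}.
\end{equation*}
With \eqref{eqn: dimension}, this is the second bound. Summing it over $f=\phi_1,\phi_2,\dots$ gives the third, because $\tr\Sigma_t<\infty$ and the Hilbert--Schmidt norm dominates the operator norm.
\end{proof}

\begin{lemma}\label{lem: offset}
Under Condition~1, $\Theta(h,R)=\Theta_{C/c}(h,R)$. If the operators $\Sigma_t$, $t\in\mcS$, are equal and injective, then $\Theta(h,R)=\Theta_1(h,R)$.
\end{lemma}
\begin{proof}
Equation \eqref{eqn: population} reads $\Sigma_{\mcS}\delta_{\mcS}=\sum_t\alpha_t\Sigma_t\delta^{(t)}$. In the second case this gives $\delta_{\mcS}=\sum_t\alpha_t\delta^{(t)}$. In the first it gives $\delta_{\mcS}=\sum_t\alpha_tM_t\delta^{(t)}$, where $M_t$ is diagonal in $\{\phi_j\}$ with entries $a_j^{(t)}/\sum_{k\in\mcS}\alpha_ka_j^{(k)}\in(0,C/c]$. The triangle inequality completes the proof.
\end{proof}

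\section{Counterexamples (Proposition~\ref{prop: examples})}
\begin{proof}
On $[0,1]$, let $\psi_j(s)=\sqrt2\cos(\pi js)$ and $K(s,s')=\sum_jj^{-2}\psi_j(s)\psi_j(s')$. Then $\phi_j=\psi_j/j$ is an orthonormal basis of $\mcH_K$. Take predictors $X=\sum_jj^{-1}\zeta_j\psi_j$ with centered $\zeta_j$, so that $\ip{Z}{\phi_j}=j^{-2}\zeta_j$. For the target, the $\zeta_j$ will be uncorrelated with unit variance. Then $s_j=j^{-4}$ and $\gamma=4/5$.

(1) Use one source. In both tasks, choose an index $j\ge1$ with probability $2^{-j}$, set $\zeta_j=\pm2^{j/2}$ with a fair sign, and set the other coordinates to zero. Let $\beta^{(0)}=\beta^{(1)}=R\phi_m$ with $m=\lceil2\log_2n\rceil$. With probability at least $1-2/n$, all $2n$ features are orthogonal to $\phi_m$. By the normal equations $\hat\beta$ lies in their span, so on this event $\mcE(\hat\beta)\ge R^2m^{-4}$.

(2) Use two sources with weights $1/2$, and let
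\begin{equation*}
    T=\sum_{k\text{ odd}}\frac1{2k}\big(\phi_k\otimes\phi_{2^k}+\phi_{2^k}\otimes\phi_k\big).
\end{equation*}
The pairs $\{k,2^k\}$ are disjoint, so $T$ is Hilbert--Schmidt and $\|T\|_{\op}=1/2$. Let $(\zeta_j)$ be Gaussian, with covariance given by the matrices of $I$, $I+T$ and $I-T$ in tasks $0$, $1$ and $2$. Condition~2 holds with $c=1/2$, and $\Sigma_{\mcS}=\Sigma_0$. Choose an odd $k$ such that $m=2^k\in[n,4n)$, and put
\begin{equation*}
    \beta^{(0)}=\frac{hm^2}{2k^3}\,\phi_m,\qquad
    \beta^{(1)}=\beta^{(0)}-h\phi_k,\qquad
    \beta^{(2)}=\beta^{(0)}+h\phi_k .
\end{equation*}
Then
\begin{equation*}
    \tfrac12\big(\Sigma_1\beta^{(1)}+\Sigma_2\beta^{(2)}\big)
    =\Sigma_0\beta^{(0)}-h\,\Sigma_0^{1/2}T\Sigma_0^{1/2}\phi_k=0 .
\end{equation*}
So $\beta_{\mcS}=0$ and the slopes lie in $\Theta(h,R)$. Since $\|\beta^{(t)}\|_0\le2h$ for each $t$, the responses have bounded second moments. Comparing each objective of TL-FLR with its value at zero gives
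\begin{equation*}
    \lambda_1\|\hat\beta_{\mcS}\|^2=O_{\mbP}(1)
    \qquad\text{and}\qquad
    \lambda_2\|\hat\delta\|^2=O_{\mbP}\big(1+\|\hat\beta_{\mcS}\|^2\big).
\end{equation*}
Hence $\|\hat\beta\|=O_{\mbP}(n^{4/5})$, and
\begin{equation*}
    \mcE(\hat\beta)^{1/2}\ge m^{-2}\big|\ip{\beta^{(0)}-\hat\beta}{\phi_m}\big|
    \ge\frac h{2k^3}-O_{\mbP}(n^{-6/5}).
\end{equation*}
The claim follows because $k\asymp\log n$.
\end{proof}

\end{document}
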